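# Worst-case approximation rates of locally competitive algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally competitive algorithm (LCA) is a network of thresholding neurons that computes a sparse code. We ask which threshold function guarantees the smallest error for a given number of active neurons when the unit-norm dictionary is arbitrary. We consider fixed stimuli that have a representation of $\ell^1$ norm at most one, networks started from rest with the best threshold level, and long-run averages of sparsity and error. Suppose that above the threshold $u=1$ the function $T$ is positive and locally Lipschitz, with non-negative, non-increasing shrinkage $u-T(u)$. We prove that the worst-case squared error with $n$ active neurons is, within absolute constants,

$$\min\left\{1,\ \sup_{u>1}\frac{1}{T(u)\left[n\,(u-T(u))+\sqrt n\,\right]}\right\}.$$

Soft thresholding therefore guarantees no decay. Hard thresholding gives $n^{-1/2}$, which is better than the worst case of $n$ iterations of Matching Pursuit but is not optimal. Every ideal threshold strictly between the two gives the optimal order $n^{-1}$, and other thresholds realize all intermediate exponents.

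## 1 Introduction

Rozell et al. (2008) introduced LCAs as a mechanism by which a neural population could compute sparse approximations. They derived a family of ideal thresholds indexed by $\alpha\in[0,1]$ and studied its endpoints, the hard-thresholding LCA (HLCA) and the soft-thresholding LCA (SLCA). On natural images, the HLCA and Matching Pursuit (MP) traced nearly the same curve of mean-squared error (MSE) against sparsity. On a dictionary built to mislead greedy methods, the HLCA did better.

The worst case of this curve is a classical subject for greedy algorithms. For LCAs it does not appear to have been studied. Does local competition have a better worst case than greedy selection? Is either endpoint of the family a good choice of threshold? The energy function alone does not answer these questions, because the answer depends on which local minimum the network reaches as it charges from rest.

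This paper determines the worst-case curve, within absolute constants, for thresholds with non-negative, non-increasing shrinkage and stimuli with an $\ell^1$-bounded representation. The result is an explicit formula in the threshold function. It shows that the HLCA has a better exponent than MP, that the SLCA has no rate at all, and that the interior of the ideal family is optimal. More generally, a threshold in this class is optimal exactly when the product of its output and its shrinkage stays away from zero above threshold.

We also examine the role of history. The optimal thresholds keep their guarantee from every initial state, and at $\alpha=1/2$ every equilibrium satisfies Maurey's approximation bound with the best possible constant. The HLCA guarantee depends on starting from rest: at small threshold levels, a suitable dictionary and video can leave arbitrarily many nodes firing in response to a blank screen.

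## 2 Background and related work

### 2.1 Sparse approximation in arbitrary dictionaries

Let $\mathcal D=\{\phi_m\}_{m=1}^M$ be a set of unit vectors spanning $\mathbb R^N$, arranged as the columns of $\Phi$. We write $\|\cdot\|$ for the Euclidean norm and call $\|s-\Phi a\|^2$ the MSE of a code $a$ for a stimulus $s$. The standard measure of complexity for an arbitrary dictionary is

$$\|s\|_{\mathcal D}=\min\{\|c\|_1:\Phi c=s\}.$$

If $\|s\|_{\mathcal D}\le1$, some $n$-term code has MSE at most $1/n$. This is Maurey's bound (Pisier, 1981), and its order cannot be improved. Relaxed and orthogonal greedy algorithms attain this order (Jones, 1992; DeVore and Temlyakov, 1996), and Barron et al. (2008) extended their guarantees to general stimuli.

MP (Mallat and Zhang, 1993) is slower. The worst-case exponent of its error norm after $n$ iterations is approximately $0.182$ (Sil'nichenko, 2004; Klusowski and Siegel, 2023), so its MSE exponent is below $0.37$.

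### 2.2 Guarantees for locally competitive algorithms

Balavoine et al. (2012) proved convergence results for LCAs with continuous thresholds, and Charles et al. (2012) derived the thresholds for many common cost functions. Balavoine et al. (2013, 2015) bounded the active set and error of the SLCA for fixed and time-varying inputs. Their sparsity bounds assume the restricted isometry property, which excludes strongly overlapping receptive fields. We know of no earlier approximation rate for an LCA over arbitrary dictionaries.

### 2.3 Other related work

The closest work is that of Liu and Barber (2020), who compare thresholding operators in discrete iterations that keep a fixed number of coefficients. Under restricted strong convexity and smoothness, they show that continuous operators fail, that hard thresholding is suboptimal, and that intermediate operators are optimal. Non-increasing shrinkage functions and the product of output and shrinkage both appear in their analysis. Theorem 2 below is a counterpart of their conclusion that needs no condition number.

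Their counterexamples start at a bad fixed point, whereas ours must be reached from rest. This distinction produces the $\sqrt n$ term in our formula and the continuum of exponents.

Local minima of concave penalties have also been analyzed under conditioning assumptions (Zhang and Zhang, 2012; Loh and Wainwright, 2015). Chen et al. (2010) count non-zero coefficients through a lower bound on their size, a device that we also use. The potential in Section 4.2 is the Bregman potential of mirror descent (Nemirovsky and Yudin, 1983), applied to other sparse recovery flows by Osher et al. (2016).

## 3 The sparsity-error tradeoff of locally competitive algorithms

### 3.1 Thresholds, trajectories and performance measures

We call an odd function $T$ an *admissible threshold* if:

- $T(u)=0$ for $|u|<1$;
- $T$ is positive and locally Lipschitz on $(1,\infty)$; and
- the shrinkage $u-T(u)$ is non-negative and non-increasing on $(1,\infty)$.

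Its jump is $\delta=T(1^+)\in[0,1]$. The ideal thresholds are $T(u)=u-\alpha$ for $u>1$. At threshold level $\lambda>0$ we use $T_\lambda(u)=\lambda T(u/\lambda)$. With time measured in membrane time constants, the LCA is

$$\dot u=\Phi^\top s-u-(\Phi^\top\Phi-I)a,\qquad a_m\in T_\lambda(u_m). \tag{1}$$

A node with $u_m=\pm\lambda$ may have any output between $0$ and $\pm\delta\lambda$. A *trajectory* is a locally absolutely continuous $u$ and a measurable output $a$ satisfying the differential equation almost everywhere. Trajectories exist for all time (Filippov, 1988). They need not be unique, and our results hold for all of them. A trajectory is *from rest* if $u(0)=0$. The stimulus is constant except in Section 4.3 and Appendix D.

We write

$$r=s-\Phi a,\qquad w=u-a,\qquad y_m=|a_m|/\lambda,$$

so that (1) reads $\dot u=\Phi^\top r-w$. The number of active nodes is

$$k(a)=\sum_m\kappa(y_m),\qquad \kappa(y)=\min\{1,y/\delta\},$$

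where $\kappa$ is the indicator of $y>0$ if $\delta=0$. Thus $k(a)=\|a\|_0$, except that a node held exactly at threshold is counted by its duty cycle. Our performance measures are

$$\bar k=\limsup_{t\to\infty}\frac1t\int_0^t k(a),\qquad \bar e=\limsup_{t\to\infty}\frac1t\int_0^t\|r\|^2 .$$

If the network converges with no node exactly at threshold, these are the steady-state $\ell^0$ norm and MSE.

### 3.2 A formula for the worst-case tradeoff

For an integer $n\ge1$, define

$$\Lambda_T(n)=\min\left\{1,\ \sup_{u>1}\frac{1}{T(u)\left[n\,(u-T(u))+\sqrt n\,\right]}\right\}. \tag{2}$$

**Theorem 1.** *Let $T$ be admissible and $n\ge1$.*

*(a) Set $\lambda=32\Lambda_T(n)$. For every dictionary and every stimulus with $\|s\|_{\mathcal D}\le1$, every trajectory from rest has $\bar k\le n$ and $\bar e\le32\Lambda_T(n)$.*

*(b) There are a dictionary and a stimulus with $\|s\|_{\mathcal D}\le1$ such that, for every $\lambda>0$ and every trajectory from rest, either more than $n$ nodes are strictly above threshold at all large times, or $\|r\|^2\ge10^{-5}\Lambda_T(n)$ at all times.*

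The proofs are in Appendices B and C. The level in (a) is chosen without knowledge of the dictionary or stimulus, while (b) allows it to be tuned to both. Some values of (2) follow.

| Threshold for $u>1$ | Order of the worst-case MSE |
|---|---|
| any admissible $T$ with $\delta=0$ | $1$ |
| hard, $T(u)=u$ | $n^{-1/2}$ |
| $T(u)=u-\frac12u^{-q}$, $q\ge1$ | $n^{-(1+1/q)/2}$ |
| ideal, $T(u)=u-\alpha$, $\alpha<1$ | $\min\{1,\ [(1-\alpha)(\alpha n+\sqrt n)]^{-1}\}$ |

In the third row, the denominator in (2) is comparable to $nu^{1-q}+u\sqrt n$, and the two terms balance at $u=n^{1/(2q)}$. Every MSE exponent in $[1/2,1]$ therefore occurs.

To identify the optimal thresholds, put

$$\beta=\inf_{u>1}T(u)\,(u-T(u)).$$

Then $\beta\le\delta(1-\delta)\le1/4$. By (2), $n\Lambda_T(n)$ increases to $1/\beta$, read as $\infty$ when $\beta=0$. Hence *an admissible threshold attains the order $1/n$ if and only if $\beta>0$.*

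### 3.3 Special case: Soft thresholding

For the SLCA, and for every other admissible threshold without a jump, the worst-case MSE stays above an absolute constant however large $n$ is. The example uses $n+1$ elements with pairwise inner product $1/2$ and takes their average as the stimulus. All of these nodes activate together and share the representation through very small coefficients.

### 3.4 Special case: Hard thresholding

Any jump gives $\Lambda_T(n)\le1/(\delta\sqrt n)$. Every admissible threshold with a jump therefore has a better worst-case exponent than MP, when MP is charged one term per iteration. The HLCA has the smallest exponent among these thresholds.

The dictionary that limits the HLCA is an orthonormal basis with one extra element. Rozell et al. (2008, Section 3.4) used a dictionary of this kind to show that the basis nodes can jointly overcome the extra node and find a better code. The same collective behavior can be very costly. For each $\lambda\le1/12$, Appendix C.2 gives an exactly two-sparse stimulus for which the HLCA, started from rest, keeps at least $\lfloor1/(144\lambda^2)\rfloor$ nodes active. The active elements are linearly independent throughout, so their stability criterion does not prevent this.

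### 3.5 Special case: Thresholds between hard and soft

When $\beta>0$, the network does not need to start from rest.

**Theorem 2.** *Let $T$ be admissible with $\beta>0$, and let the dictionary be arbitrary.*

*(a) For every stimulus and every $\lambda$, each equilibrium with $k=k(a)>0$ satisfies*

$$\|s-\Phi a\|\le\min_c\left(\|s-\Phi c\|+\frac{\|c\|_1}{\sqrt{4\beta k}}\right).$$

*(b) If $\|s\|_{\mathcal D}\le1$ and $\lambda=1/(\beta n)$, every trajectory from every initial state has $\bar k\le n$ and $\bar e\le1/(\beta n)$.*

The ideal thresholds have $\beta=\alpha(1-\alpha)$. At $\alpha=1/2$, every equilibrium with $k>0$ therefore satisfies

$$\|s-\Phi a\|^2\le\|s\|_{\mathcal D}^2/k. \tag{3}$$

No coding method can replace the constant $1$ in (3) by a smaller one for all dictionaries and all $k$ (Appendix C.4). The reciprocal threshold $T(u)=(u+\sqrt{u^2-1})/2$ of Liu and Barber (2020) also has $\beta=1/4$.

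## 4 LCA system properties behind the tradeoff

### 4.1 Energy descent

It is convenient to express shrinkage as a function of output. Define $h(y)=1-y$ for $0\le y\le\delta$, and $h(T(u))=u-T(u)$ for $u>1$. Then $h$ is continuous and non-increasing, with $\max\{0,1-y\}\le h(y)\le1$. Every node satisfies

$$|w_m|\le\lambda,\qquad a_mw_m=\lambda^2y_mh(y_m). \tag{4}$$

With $H(y)=\int_0^yh$, the LCA energy is

$$E=\tfrac12\|r\|^2+\lambda^2\sum_mH(y_m).$$

The usual descent argument (Hopfield, 1984; Rozell et al., 2008) differentiates the outputs. Here outputs can jump simultaneously or slide along a threshold, so Appendix A gives a different proof.

**Lemma 1.** *Along every trajectory with a constant stimulus, $E$ agrees almost everywhere with a non-increasing function.*

### 4.2 Charging from rest

A second potential limits both the error and the speed at which the states can grow. Put

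$$Q=\|r\|^2+\langle a,w\rangle,\qquad z_m=\max\{|u_m|-\lambda,0\}.$$

**Lemma 2.** *If $\|s\|_{\mathcal D}\le1$, every trajectory satisfies*

$$\tfrac12(\|z(t)\|-1)^2+\int_0^tQ\le P_0+\tfrac12+\lambda+\lambda t, \tag{5}$$

*where $P_0$ is a constant that vanishes for trajectories from rest.*

The two lemmas account for the two terms in (2). By (5), the long-run average of $\langle a,w\rangle$ is at most $\lambda$, which limits the number of nodes with appreciable shrinkage. Nodes with large outputs may have too little shrinkage to be counted in this way. However, (5) also keeps $\|z\|$ bounded until time $1/\lambda$, so few of them can appear by then. Energy descent limits their number afterwards.

### 4.3 Time-varying stimuli

When a video stops on a frame, the network starts from whatever state the earlier frames produced. By Theorem 2(b), this inertia does not affect the long-run guarantee if $\beta>0$. The HLCA behaves differently.

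**Proposition 1.** *For every $\lambda\le1/100$ and every integer $J\ge1$, there are a dictionary and a video of finite duration with the following properties. Each frame is a multiple of one dictionary element and has norm at most one. If the HLCA starts from rest and the video is followed by $s=0$, then $3J$ nodes remain active forever.*

The construction in Appendix D fades in one element at a time and then cuts to a blank frame. The remaining activity converges to the null space of $\Phi$. Druckmann and Chklovskii (2010) use this null space for a different purpose, to let activity vary while a percept persists.

## 5 Conclusions and future work

For admissible thresholds and $\ell^1$-bounded stimuli, the worst-case tradeoff of an LCA started from rest can be read from its threshold function. A jump is necessary for any decay and sufficient for a better exponent than MP. The optimal rate also requires shrinkage that decays no faster than the reciprocal of the output. Moving from $\alpha=0$ to $\alpha=1/2$ meets this requirement without changing the network's connections.

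These are worst-case results, and they do not predict which threshold is best on natural images. The constants in Theorem 1 are far apart, and the bad dictionary depends on $n$. For steep thresholds, the example in Appendix C.1 also relies on exact symmetry. It would be useful to know the corresponding formula for structured dictionaries such as steerable pyramids, and for networks with internal noise.

## A Energy descent along all trajectories

Let $W=I-\Phi^\top\Phi$ and $\Psi(u)=\sum_m\int_0^{u_m}T_\lambda$. The function $\Psi$ is convex, and $a$ is a subgradient of $\Psi$ at $u$. Since $|a_m|\le|u_m|$, the output is locally bounded, so $u$ and $\psi(t)=\Psi(u(t))$ are locally Lipschitz. Applying the subgradient inequality on both sides of a time at which both are differentiable gives

$$\dot\psi=\langle a,\dot u\rangle\quad\text{almost everywhere}. \tag{6}$$

Young's equality reads $\Psi(u)+\frac12\|a\|^2+\lambda^2\sum_mH(y_m)=\langle a,u\rangle$. Put $q=\langle a,Wa\rangle$. Using $\dot u=\Phi^\top s-u+Wa$ and (6), we obtain

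$$E=\tfrac12\|s\|^2-\dot\psi-\psi+\tfrac12q. \tag{7}$$

For $0<\eta<t$, two applications of the subgradient inequality give

$$\psi(t+\eta)+\psi(t-\eta)-2\psi(t)\ge\int_0^\eta\langle a(t),\dot u(t+\sigma)-\dot u(t-\sigma)\rangle\,d\sigma. \tag{8}$$

Multiply by a smooth $\chi\ge0$ with compact support in $(0,\infty)$ and integrate in $t$. The left side becomes $\eta^2\int\chi''\psi+o(\eta^2)$.

On the right side, substitute the differential equation. The constant input cancels. By symmetry of $W$, the lateral term contributes

$$\int[\chi(t)-\chi(t+\sigma)]\,\langle a(t),Wa(t+\sigma)\rangle\,dt=-\sigma\int\chi'q+o(\sigma),$$

where we used continuity of translation in $L^1$ on compact intervals. By dominated convergence and (6), the leak term contributes

$$-\int\chi(t)\,\langle a(t),u(t+\sigma)-u(t-\sigma)\rangle\,dt=-2\sigma\int\chi\dot\psi+o(\sigma).$$

Integrating over $\sigma$, dividing by $\eta^2$ and letting $\eta\to0$ yields

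$$\int\chi''\psi+\tfrac12\int\chi'q+\int\chi\dot\psi\ge0.$$

By integration by parts and (7), this says $\int\chi'E\ge0$. The distributional derivative of $E$ is therefore non-positive, which proves Lemma 1. ∎

## B Upper bounds

We use two consequences of the properties of $h$. First, $H$ is concave and non-decreasing, with

$$\tfrac12\min\{y,1\}\le H(y)\le y. \tag{9}$$

Second, if $\delta>0$, then

$$yh(y)\ge\kappa(y)\,\delta h(\delta)\qquad(0\le y\le\delta). \tag{10}$$

### B.1 Proof of Lemma 2

Write $s=\Phi c$ with $\|c\|_1\le1$, and let $P=\Psi(u)-\langle c,u\rangle$. By (4), (6) and $\Phi(a-c)=-r$,

$$\dot P=\langle a-c,\Phi^\top r-w\rangle=-Q+\langle c,w\rangle\le\lambda-Q.$$

Since $T_\lambda(u)\ge u-\lambda$ for $u>\lambda$, we have $\Psi(u)\ge\frac12\|z\|^2$. Also $\langle c,u\rangle\le\|u\|_\infty\le\lambda+\|z\|$. Hence

$$P\ge\tfrac12(\|z\|-1)^2-\tfrac12-\lambda.$$

Integration gives (5) with $P_0=P(0)$. ∎

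### B.2 Proof of Theorem 2

Since $\beta>0$, we have $\delta>0$. The definition of $\beta$, with (4) and (10), gives $\langle a,w\rangle\ge\beta\lambda^2k(a)$. Part (b) now follows by dividing (5) by $t$.

At an equilibrium, $\Phi^\top r=w$. For any $c$, with $\epsilon=\|s-\Phi c\|$,

$$\|r\|^2+\beta\lambda^2k\le\|r\|^2+\langle a,w\rangle=\langle r,s\rangle\le\epsilon\|r\|+\lambda\|c\|_1.$$

Therefore

$$\|r\|(\|r\|-\epsilon)\le\lambda\|c\|_1-\beta\lambda^2k\le\frac{\|c\|_1^2}{4\beta k},$$

which implies (a). ∎

### B.3 Proof of Theorem 1(a)

Lemma 2 gives $\bar e\le\lambda$, so only the count remains. If $\lambda\ge1$, then $u=(1-e^{-t})\Phi^\top s$ never reaches threshold, because $\|s\|\le1$.

Assume $\lambda<1$. The supremum in (2) then equals $\lambda/32$, so $\delta>0$ and

$$y\,(nh(y)+\sqrt n)\ge32/\lambda\qquad(y\ge\delta). \tag{11}$$

Taking $y=1$ gives $\lambda\ge16/n$. Since $a=0$ on an initial interval, Lemma 1 gives $E\le1/2$ almost everywhere. Set

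$$x=\frac{16}{\lambda\sqrt n}.$$

If $x<\delta$, we use $H(y)\ge\delta\kappa(y)/2$, which follows from (9), to get

$$k(a)\le\frac1{\delta\lambda^2}=\frac{x^2n}{256\,\delta}\le n.$$

Now assume $x\ge\delta$. Split $k(a)=k_{\rm s}+k_{\rm l}$ into the contributions of small nodes, with $y_m\le x$, and large nodes, with $y_m>x$.

**Small nodes.** For $\delta\le y\le x$, (11) gives $yh(y)\ge16/(\lambda n)$. With (4) and (10), this yields

$$k_{\rm s}\le\frac{n}{16\lambda}\langle a,w\rangle. \tag{12}$$

By Lemma 2, the long-run average of $k_{\rm s}$ is at most $n/16$.

**Large nodes.** Each contributes at least $\lambda^2H(x)$ to the energy, so $k_{\rm l}\le E/(\lambda^2H(x))$. If $x<2$, then $E\le1/2$ and (9) give

$$k_{\rm l}\le\frac{x^2n}{256\min\{x,1\}}\le\frac n{64}.$$

Suppose $x\ge2$. For $t\le1/\lambda$, the right side of (5) is at most $5/2$. Thus $\|z\|\le4$ on $[0,1/\lambda]$, and $Q\le3\lambda$ on a subset of positive measure. By Lemma 1, we can choose $t_0$ in this subset so that $E(t)\le E(t_0)$ for almost every $t>t_0$.

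We estimate $E(t_0)$ using $H(x)\ge1/2$. A small node has $H(y_m)\le2\kappa(y_m)H(x)$. This follows from monotonicity when $y_m\ge\delta$, and from $H(y_m)\le y_m\le\kappa(y_m)$ otherwise. A large node has $|u_m|\ge|a_m|>2\lambda$, so $|a_m|\le2z_m$. Concavity then gives

$$\frac{H(y_m)}{H(x)}\le\frac{y_m}{x}\le\frac{y_m^2}{x^2}\le\frac{4z_m^2}{(\lambda x)^2}=\frac{nz_m^2}{64}.$$

Combining these estimates with (12) and $1/\lambda\le n/16$, for almost every $t>t_0$ we have

$$k_{\rm l}(t)\le\left[\frac{\|r\|^2}{\lambda^2}+2k_{\rm s}+\frac{n\|z\|^2}{64}\right]_{t_0}\le\frac{n\,Q(t_0)}{8\lambda}+\frac n4\le\frac{5n}8.$$

Thus $\bar k\le n/16+5n/8<n$. ∎

The proof also gives a finite-time statement. For $\lambda<1$ and $t\ge2/\lambda$, (5) bounds the average of $Q$ over $[t/2,t]$ by $7\lambda/2$. On that window the average MSE is at most $7\lambda/2$, and the average count is still at most $n$.

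The bounds on $\bar e$ do not rely on fractional outputs. Replace each such output independently by $0$ or $\pm\delta\lambda$, preserving its mean. The expected $\ell^0$ norm is then $k(a)$, and each replacement adds $|a_m|(\delta\lambda-|a_m|)\le a_mw_m$ to the expected MSE. The expected MSE is therefore at most $Q$, which is the quantity we bounded.

## C Lower bounds

A *$(K,\rho)$-trap* is a dictionary and a stimulus with $\|s\|_{\mathcal D}\le1$ such that, for each $\lambda\in[\rho/2,\rho]$, every trajectory from rest has at least $K$ nodes strictly above threshold at all large times.

We combine traps using two properties of (1). Multiplying $s$, $\lambda$, $u$ and $a$ by a common positive factor preserves trajectories. Dictionaries in mutually orthogonal subspaces evolve independently, and their counts, MSEs and norms $\|\cdot\|_{\mathcal D}$ add.

### C.1 Equally correlated elements

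**Lemma 3.** *There is an $(n+1,\rho)$-trap with $\rho=1/(2+n\delta)$.*

*Proof.* Take $n+1$ unit vectors with pairwise inner product $1/2$, and let $s$ be their average. Then

$$\dot u_m=b-u_m-\tfrac12\sum_{j\ne m}a_j,\qquad b=\frac{1+n/2}{n+1}>\frac12.$$

Let $\lambda\le\rho$, so that $b-\lambda-n\delta\lambda/2>0$. All states reach $\lambda$ at the same time $t_1$. The strict inequality gives $\eta>0$ and $t_2>t_1$ such that every $\dot u_m\ge\eta$ almost everywhere on $[t_1,t_2]$, whichever outputs are selected.

We check that the states remain equal. For $d=u_i-u_j$ we have $\dot d=-d+(a_i-a_j)/2$. On $(t_1,t_2]$ this implies

$$|\dot d|\le(1+g)|d|,\qquad g=\int_0^1T_\lambda'(u_j+\xi d)\,d\xi.$$

Each function $u_j+\xi d$ increases at rate at least $\eta$. A change of variables gives

$$\int_{t_1}^{t_2}g\le T_\lambda\big(\max_mu_m(t_2)\big)/\eta<\infty,$$

so $d=0$ by Gronwall's inequality.

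After $t_2$, the equation is locally Lipschitz while all states exceed $\lambda$. By uniqueness, their common value follows $\dot u=b-u-\frac n2T_\lambda(u)$. The right side is positive just above $\lambda$, so the states never return to threshold. ∎

### C.2 An orthonormal basis with one extra element

Take an orthonormal basis $e_1,\dots,e_K,f_1,\dots,f_L$. For $0<\theta<\pi/2$, define the stimulus and an extra element by

$$s=\frac1{\sqrt K}\sum_me_m,\qquad \phi_0=s\cos\theta+\frac{\sin\theta}{\sqrt L}\sum_lf_l.$$

Solving the second equation for $s$ gives

$$\|s\|_{\mathcal D}\le\frac{1+\sqrt L\sin\theta}{\cos\theta}. \tag{13}$$

**Lemma 4.** *Let $y>3/4$ and $\mu=\sqrt K\lambda$. Suppose that*

$$\mu\le\frac1{12y},\qquad \sin\theta\le\sqrt L\,\lambda,\qquad \mu h(y)<\tfrac14\sin^2\theta. \tag{14}$$

*Along every trajectory from rest, the nodes $f_l$ never activate, and all nodes $e_m$ are strictly above threshold for $t\ge2/3$.*

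*Proof.* Note that $\lambda\le\mu<1/9$. Given the output $a_0$ of the extra node, all nodes $e_m$ obey the same linear equation, so they share a state $v/\sqrt K$. Similarly, the nodes $f_l$ share a state $-p/\sqrt L$. Let $A$ be the sum of the outputs of the nodes $e_m$ divided by $\sqrt K$. Then $A\in T_\mu(v)$. While the nodes $f_l$ are inactive,

$$\dot u_0=(1-A)\cos\theta-u_0,\qquad \dot v=1-v-a_0\cos\theta,\qquad \dot p=a_0\sin\theta-p. \tag{15}$$

*The nodes $f_l$ stay inactive.* Consider the first time at which $|p|=\sqrt L\lambda$, $u_0=-\lambda$ or $v=-\mu$. Before that time $a_0,A\ge0$, so (15) gives $u_0,v\le1$. Hence $a_0,A\le1$, and (15) then gives $u_0,v\ge0$ and $0\le p\le(1-e^{-t})\sin\theta$. By (14), that first time never occurs. These inequalities and (15) therefore hold throughout.

*The state $v$ reaches $1/4$.* Put $d=v\cos\theta-u_0$. From (15),

$$\dot d=(u_0-a_0)+a_0\sin^2\theta-(v-A)\cos\theta\ \ge\ a_0\sin^2\theta-(v-A)\cos\theta. \tag{16}$$

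In particular $\dot d\ge-\mu$, so $d>-1/8$ for $t\le1$. Whenever $d\ge-1/8$ and $v\le1/4$, we have $u_0\le3/8$ and hence

$$\dot v\ge3/8. \tag{17}$$

Thus $v$ reaches $1/4$ at some time $t_1\le2/3$.

*The state $v$ stays at or above $1/4$.* Suppose that $d$ first reaches $-1/8$ at a time $t_2>t_1$. By (17), $v\ge1/4$ on $[t_1,t_2]$. On this interval $A\ge v-\mu>1/12\ge\mu y$, so

$$v-A=\mu h(A/\mu)\le\mu h(y)<\tfrac14\sin^2\theta.$$

Just before $t_2$ we have $d\le-1/9$, and therefore

$$a_0\ge u_0-\lambda=v\cos\theta-d-\lambda\ge\tfrac14\cos\theta.$$

Now (16) gives $\dot d>0$ almost everywhere just before $t_2$, a contradiction. So $d>-1/8$ always, and (17) keeps $v\ge1/4>\mu$ after $t_1$. ∎

For the HLCA and $\lambda\le1/12$, take $y=1$, $L=1$, $\sin\theta=\lambda$ and $K=\lfloor1/(144\lambda^2)\rfloor$. Since $h(1)=0$, (14) holds. The stimulus is a combination of $\phi_0$ and $f_1$, and the active elements belong to the independent set $\{\phi_0,e_1,\dots,e_K\}$. This is the example of Section 3.4.

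### C.3 Proof of Theorem 1(b)

Write $\Lambda=\Lambda_T(n)$, and choose $y>\delta$ such that

$$\Lambda_y:=\frac1{y\,(nh(y)+\sqrt n)}\ge0.9\,\Lambda.$$

We first find an $(n+1,\rho)$-trap with $0.9\Lambda/1152\le\rho\le1$.

**Case $h(y)\ge1/4$.** Here $\Lambda_y\le4/(ny)$, and Lemma 3 gives

$$\rho\ge\frac1{2+ny}\ge\frac1{12}\min\{1,\Lambda_y\}.$$

**Case $h(y)<1/4$.** Here $y>3/4$, because $h(y)\ge1-y$. Let $K$ be the largest integer in $[1,n+1]$ with $\sqrt K\,h(y)<1/4$. In Appendix C.2 choose

$$\rho_0=\frac1{12y\sqrt K}<\frac19,\qquad \sin^2\theta=\rho_0,\qquad L=\lceil4/\rho_0\rceil.$$

The conditions (14) hold for every $\lambda\in[\rho_0/2,\rho_0]$. Since $L\sin^2\theta\le4+1/9$ and $\cos^2\theta\ge8/9$, (13) gives $\|s\|_{\mathcal D}<4$.

Take $J=\lceil(n+1)/K\rceil\le4n/K$ orthogonal copies, with each stimulus scaled by $1/(4J)$. They form an $(n+1,\rho)$-trap with

$$\rho=\frac{\rho_0}{4J}\ge\frac{\sqrt K}{192\,ny}.$$

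If $K=n+1$, then $\rho\ge1/(192\,y\sqrt n)$. Otherwise $\sqrt{2K}\,h(y)\ge1/4$ by maximality, so $\sqrt K\ge1/(6h(y))$ and $\rho\ge1/(1152\,nyh(y))$. In both situations $\rho\ge\Lambda_y/1152$.

**Covering every threshold level.** Place the following blocks in mutually orthogonal subspaces.

1. Take $\lceil1/\rho\rceil$ orthonormal elements, each with coefficient $\rho/8$. For $\lambda\ge\rho/8$ none of them activates, and they contribute MSE at least $\rho/64$.
2. Take $n+1$ orthonormal elements, each with coefficient $1/(2n+2)$. For $\lambda<1/(2n+2)$ all of them eventually stay strictly above threshold.
3. Take copies of the trap with stimuli scaled by $2^{-j-3}$, for $0\le j\le j_0$, where $2^{-j_0-4}\rho\le1/(2n+2)$. Copy $j$ eventually keeps $n+1$ nodes strictly above threshold whenever $2^{-j-4}\rho\le\lambda\le2^{-j-3}\rho$.

These blocks contribute at most $1/4$, $1/2$ and $1/4$ to $\|s\|_{\mathcal D}$. Every $\lambda<\rho/8$ eventually gives more than $n$ active nodes. Every other $\lambda$ gives MSE at least

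$$\frac{\rho}{64}\ge\frac{0.9\,\Lambda}{73728}>10^{-5}\Lambda.\qquad∎$$

### C.4 Optimality of the constant in (3)

Let $e_0,\dots,e_M$ be orthonormal and put $\phi_m=\sqrt\xi\,e_0+\sqrt{1-\xi}\,e_m$ for $1\le m\le M$. Their average $s$ has $\|s\|_{\mathcal D}\le1$ and lies within $M^{-1/2}$ of $\sqrt\xi\,e_0$. A $k$-term combination with coefficient sum $\sigma$ has squared distance from $\sqrt\xi\,e_0$ at least

$$\xi(1-\sigma)^2+\frac{(1-\xi)\sigma^2}{k}\ge\left(\frac1\xi+\frac k{1-\xi}\right)^{-1}.$$

For $\xi=1/(1+\sqrt k)$, the right side is $(1+\sqrt k)^{-2}$. Letting $M\to\infty$ and then $k\to\infty$ proves the claim. ∎

## D Persistent activity in the HLCA

Take orthonormal $e_1,e_2$, the extra element $\phi_0=(e_1+e_2)/\sqrt2$, and the stimulus $\sigma(t)\phi_0$. With $v$ and $A$ as in Appendix C.2 and $\mu=\sqrt2\lambda$,

$$\dot u_0=\sigma-u_0-A,\qquad \dot v=\sigma-v-a_0.$$

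Raise $\sigma$ from $0$ to $1$ with slope $\lambda/4$. While $|v|<\mu$ we have $A=0$, so $u_0\ge0$ and $0\le\sigma-u_0\le\lambda/4$. It follows that $0\le\sigma-a_0\le5\lambda/4$, and hence $0\le v\le5\lambda/4<\mu$. These bounds therefore persist to the end of the ramp.

Now set $\sigma=0$, and put $d=u_0-v$ and $g=u_0+v$. At the cut, $d\ge1-3\lambda/2$ and $0\le g\le1+5\lambda/4$. Afterwards,

$$\dot d=(v-A)-(u_0-a_0),\qquad \dot g=-2g+(v-A)+(u_0-a_0),$$

where $|v-A|+|u_0-a_0|<3\lambda$. Since $\lambda\le1/100$, one time unit later we have $d>0.9$ and $|g|<0.2$. Thus $u_0>0.35$ and $v<-0.35$, and all three nodes are active.

While they are active, hard thresholding gives $\dot d=0$ and $\dot g=-2g$, so these inequalities hold forever. Presenting the ramp and cut successively to $J$ orthogonal copies proves Proposition 1. ∎

## References

Balavoine, A., Romberg, J., and Rozell, C. (2012). Convergence and rate analysis of neural networks for sparse approximation. *IEEE Transactions on Neural Networks and Learning Systems*, 23(9):1377–1389.

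Balavoine, A., Rozell, C., and Romberg, J. (2013). Convergence speed of a dynamical system for sparse recovery. *IEEE Transactions on Signal Processing*, 61(17). arXiv:1301.1272.

Balavoine, A., Rozell, C., and Romberg, J. (2015). Discrete and continuous-time soft-thresholding for dynamic signal recovery. *IEEE Transactions on Signal Processing*, 63(12). arXiv:1405.1361.

Barron, A., Cohen, A., Dahmen, W., and DeVore, R. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*, 36(1):64–94.

Charles, A., Garrigues, P., and Rozell, C. (2012). A common network architecture efficiently implements a variety of sparsity-based inference problems. *Neural Computation*, 24(12):3317–3339.

Chen, X., Xu, F., and Ye, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32(5):2832–2852.

DeVore, R. and Temlyakov, V. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5:173–187.

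Druckmann, S. and Chklovskii, D. (2010). Over-complete representations on recurrent neural networks can support persistent percepts. In *Advances in Neural Information Processing Systems 23*.

Filippov, A. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Hopfield, J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences*, 81(10):3088–3092.

Jones, L. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20(1):608–613.

Klusowski, J. and Siegel, J. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 9(4). arXiv:1804.08841.

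Loh, P.-L. and Wainwright, M. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616.

Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41(12):3397–3415.

Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Osher, S., Ruan, F., Xiong, J., Yao, Y., and Yin, W. (2016). Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis*, 41(2):436–469.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Rozell, C., Johnson, D., Baraniuk, R., and Olshausen, B. (2008). Sparse coding via thresholding and local competition in neural circuits. *Neural Computation*, 20(10):2526–2563.

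Sil'nichenko, A. (2004). Rate of convergence of greedy algorithms. *Mathematical Notes*, 76:582–586.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27(4):576–593.
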